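# Dimension-Free Kashin Decompositions of Order-$k$ Tensors Take Exactly $k+1$ Kronecker Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many terms Kashin's decomposition needs when every orthogonal transform must be a Kronecker product. For real tensors of order $k$ and any shape, with $N$ entries, we construct a Kronecker product $P$ of $k$ orthogonal matrices such that every tensor $x$ is a sum of $k+1$ terms $P^{-j}u_j$ with $\|u_j\|_\infty\le K_k\|x\|_2/\sqrt N$. The constant $K_k$ is large but depends only on $k$. Tensorizing the classical theorem takes $2^k$ terms. With $k$ terms, the best constant grows like the square root of the smallest mode size. A greedy algorithm computes a $(k+1)$-term decomposition, with entry bounds and a geometric convergence rate that depend only on $k$.

For matrices, these results settle the worst-case behavior of the Kronecker-factored Kashin algorithm used in language-model quantization. With one scale per term, two terms never have a dimension-free guarantee, whereas three terms with independent Haar factors have one with high probability. Two terms suffice for tall matrices if every column has its own scale and the left factor is Haar distributed.

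## 1 Introduction

Scalar quantization works best on arrays without outliers. Kashin's theorem [1] removes outliers from all inputs at once. For most orthogonal matrices $P$, every unit vector in $\mathbb R^N$ equals $u+P^\top v$ with $\|u\|_\infty,\|v\|_\infty=O(N^{-1/2})$, and a greedy algorithm finds $u$ and $v$ [2]. For an $n\times m$ weight matrix, however, a generic $P$ has $(nm)^2$ entries.

Merkulov et al. [3] therefore replaced $P$ by a Kronecker product and looked for decompositions $W=U+A^\top VB$. The transform then takes $n^2+m^2$ numbers. It can also be moved onto the activations, since $Wz=Uz+A^\top(V(Bz))$. Their algorithm converged poorly on about a fifth of the layers tested. Cherniuk, Rudikov, Kashin and Oseledets [4] identify the missing convergence guarantee as the first weakness of this approach, and they avoid it by decomposing one column at a time. This leaves open whether Kashin's theorem holds for Kronecker products at all and, if it does not, what replaces it.

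**Contributions.** We answer this question for tensors of every order.

- **The exact number of terms (Sections 3 and 4).** For order $k$, a bound independent of the shape requires $k+1$ Kronecker rotations, and $k+1$ suffice. They can be taken to be the powers $I,P,\dots,P^k$ of a single rotation. To our knowledge, the best previous count was $2^k$.
- **A convergent greedy algorithm (Section 4).** With these rotations, a cyclic version of the alternating algorithm of [4] converges on every input, at a rate depending only on $k$. With any $k$ rotations and one scale per term, some input needs a number of steps proportional to the smallest mode size before its residual is halved.
- **Independent random factors (Section 5).** For matrices, three terms with independent Haar factors suffice with high probability. The same holds for $k+1$ terms when each mode size is at least the product of the preceding ones. For tall matrices and a Haar left factor, the two-term format of [3] also becomes valid once each column has its own scale.

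## 2 Related Work

Lyubarskii and Vershynin [5] derived Kashin representations from an uncertainty principle and applied them to quantization. We use their passage from sparse vectors to bounded coefficients in its dual form. The greedy algorithm is due to Kashin and Romskii [2]. A version with a fast transform and a polylogarithmic loss appears in [6], and the fixed alternating schedule comes from [4]. None of these results imposes a product structure. QuIP [7] uses random two-sided rotations to flatten a fixed matrix up to a logarithmic factor.

The closest earlier result is the tensorization theorem of Indyk and Szarek [8]: the $\ell_1$–$\ell_2$ distortion of a tensor product of subspaces is at most the product of their distortions. Applied to one Kashin pair $(I,Q_i)$ in each mode, it gives $2^k$ Kronecker rotations with constant $C^k$. Section 3.1 shows that none of these $2^k$ rotations can be dropped. Our induction borrows from [8] the use of Minkowski's inequality to pass to vector-valued entries. For the connection between such inequalities and quantum uncertainty relations, see [9].

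Section 5 involves arrays with few nonzero entries in each column. Sparsity along rows and columns also underlies two-sided sketching [10] and the product expansion of tensor codes [11, 12], which [13] studies by analytic methods. Our Gaussian comparison extends the standard proof of Chevet's inequality [14], and the passage from Gaussian to Haar matrices is that of Marcus and Pisier [15].

## 3 Problem Setting

We start from the classical result.

**Theorem 1** (Kashin [1]). *There is an absolute constant $c>0$ such that, for every $N$, some $P\in O(N)$ satisfies $\|x\|_1+\|Px\|_1\ge c\sqrt N\|x\|_2$ for all $x\in\mathbb R^N$.*

Fix a shape $n_1\times\dots\times n_k$, and put $N=n_1\cdots n_k$ and $n_{\min}=\min_i n_i$. The norms $\|\cdot\|_p$ and the inner product are entrywise, so $\|\cdot\|_2$ is the Frobenius norm on matrices. We write $\|\cdot\|$ for the operator norm. A *Kronecker rotation* is an operator $Q_1\otimes\dots\otimes Q_k$ with $Q_i\in O(n_i)$. It can be applied in $O(N\sum_i n_i)$ operations.

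The *level* of a family of orthogonal operators $P_0,\dots,P_{t-1}$ is the least $K$ such that every $x\in\mathbb R^N$ has a decomposition

$$
x=\sum_{j}P_j^\top u_j,\qquad \max_j\|u_j\|_\infty\le \frac{K}{\sqrt N}\|x\|_2. \tag{1}
$$

Condition (1) says that a sum of rotated cubes contains the unit ball. Comparing support functions shows that it is equivalent to

$$
\sqrt N\,\|x\|_2\le K\sum_j\|P_jx\|_1\qquad\text{for all }x\in\mathbb R^N. \tag{2}
$$

We ask for the least $t$ such that every shape of order $k$ admits $t$ Kronecker rotations whose level is bounded in terms of $k$ alone. For $k=1$, Theorem 1 gives $t=2$.

### 3.1 Why $k$ terms are not enough

A *greedy step* with the rotation $P_j$ subtracts from the current residual $\rho$ its orthogonal projection onto $P_j^\top\operatorname{sign}(P_j\rho)$. We set $\operatorname{sign}(0)=1$.

**Proposition 1.** *Any family of at most $k$ Kronecker rotations has level at least $\sqrt{n_{\min}}/k$. Moreover, there is a unit tensor whose residual after any $q$ greedy steps with this family has norm at least $1-\sqrt{q/n_{\min}}$.*

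*Proof.* We may assume that there are exactly $k$ rotations, $P_j=\bigotimes_iQ_{j,i}$ for $1\le j\le k$. Let $x=\bigotimes_iQ_{i,i}^\top e_1$. Then $P_jx$ is a product of unit vectors whose $j$-th factor is $e_1$, so $\|P_jx\|_1\le\sqrt{N/n_j}$. The first claim follows from (2).

The same bound shows that $x$ has inner product at most $n_{\min}^{-1/2}$ with the unit direction of any greedy step. The step lengths $a_s$ satisfy $\sum_s a_s^2\le1$ by the Pythagorean theorem. Hence
$$\|\rho\|_2\ge\langle x,\rho\rangle\ge1-n_{\min}^{-1/2}\sum_{s\le q}a_s\ge1-\sqrt{q/n_{\min}}.\qquad\square$$

In particular, no choice of $A$ and $B$ gives the matrix algorithm of [3] a dimension-free guarantee.

The argument also shows that the tensorized family cannot be pruned. Suppose each mode has two available factors and one of the $2^k$ combinations is omitted. In each mode, take a row of the factor that the omitted combination does not use. The product $x$ of these rows satisfies $\|P_jx\|_1\le\sqrt{N/n_{\min}}$ for every remaining combination.

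## 4 The Greedy Algorithm with Kronecker Rotations

### 4.1 Background

We first construct a random generator of rotations for one mode of size $n$. Let $\ell=\lfloor n/(2k+2)\rfloor$. Let $D$ be the $n\times n$ block-diagonal matrix that contains $\ell$ copies of

$$
\begin{pmatrix}0&-b\\ b&0\end{pmatrix}\qquad\text{for each } b=1,\dots,k+1,
$$

padded with zeros. Put $J=RDR^\top$, where $R$ is Haar distributed on $SO(n)$. The matrix $H=-\mathrm iJ$ is Hermitian, and $\|H\|\le k+1$. Let $\Pi_b$ be the orthogonal projection onto $\ker(H-b)\subset\mathbb C^n$. It has rank $\ell$.

This section uses randomness only through the following standard Kashin-type estimate.

**Lemma 1.** *There are $L,c_k>0$, depending only on $k$, such that with probability at least $1-\frac1{100k}e^{-c_kn}$,*

$$
\|z\|_2\le L\Big(\frac{\|z\|_1}{\sqrt n}+\|\Pi_bz\|_2\Big)\qquad\text{for all } z\in\mathbb C^n,\ b=1,\dots,k+1. \tag{3}
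$$

### 4.2 Proposed Algorithm

Draw a generator $J_i$ in each mode, and regard $H_i=-\mathrm iJ_i$ as acting on mode $i$ of a tensor. For weights $0<\sigma_1\le\dots\le\sigma_k=1$ and a step $\tau>0$, put

$$
T=\sum_{i=1}^k\sigma_iH_i,\qquad P=e^{\mathrm i\tau T}=\bigotimes_{i=1}^k e^{\tau\sigma_iJ_i}. \tag{4}
$$

Each $J_i$ is real and skew-symmetric, so $P$ and its powers are real Kronecker rotations. The modes rotate at very different speeds, but the speeds will not depend on the shape.

Write $\mathcal G(y)=\operatorname{sign}(y)\,\|y\|_1/N$ and $\|y\|_*=\|y\|_1/\sqrt N$. For $t=2$, the following schedule is that of [4].

> **Algorithm 1: Greedy Algorithm with Cyclic Updates**
>
> **Input:** tensor $x$, rotations $P_0,\dots,P_{t-1}$, number of blocks $q$.
>
> 1. Set $\rho\leftarrow x$ and $u_0,\dots,u_{t-1}\leftarrow0$.
> 2. Repeat the following block $q$ times. For $j=0,\dots,t-1$, perform twice:
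> $$\Delta\leftarrow\mathcal G(P_j\rho),\qquad u_j\leftarrow u_j+\Delta,\qquad \rho\leftarrow\rho-P_j^\top\Delta.$$
>
> **Output:** $u_0,\dots,u_{t-1}$ and $\rho=x-\sum_jP_j^\top u_j$.

For $n\times m$ matrices we also consider a *per-column variant*. It applies $\mathcal G$ to each column separately, with $n$ in place of $N$. Its associated norm is $\|Y\|_*=\big(\frac1n\sum_{a\le m}\|Ye_a\|_1^2\big)^{1/2}$.

### 4.3 Convergence Analysis

Proposition 2 reduces convergence to a bound on the level. Proposition 3 is the main step: it proves an infinitesimal form of (2), with powers of the generator in place of rotations.

**Proposition 2.** *Suppose that $\|y\|_2\le K\sum_{j<t}\|P_jy\|_*$ for all $y$, and let $\beta=1/(2t^3K^2)$. If $\|x\|_2\le1$, then after $q$ blocks of the corresponding variant of Algorithm 1,*

$$\|\rho\|_2\le(1-\beta)^{q/2}.$$

*The Euclidean norms of all updates to any one $u_j$ sum to at most $4/\beta$. In the basic variant, $\|u_j\|_\infty\le4/(\beta\sqrt N)$.*

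**Proposition 3.** *There are weights $\sigma_i$ and a constant $C_k$, depending only on $k$, with the following property. If (3) holds in every mode, then*

$$
\sqrt N\,\|x\|_2\le C_k\sum_{r=0}^k\|T^rx\|_1\qquad\text{for all }x\in\mathbb C^N. \tag{5}
$$

**Theorem 2.** *For every $k\ge1$ there are weights $\sigma_i$, a step $\tau$ and a constant $K_k$ such that the following holds for every shape. With probability at least $1-\frac1{100}e^{-c_kn_{\min}}$, the Kronecker rotations $I,P,\dots,P^k$ defined by (4) have level at most $K_k$. On this event, for every $x$ with $\|x\|_2\le1$, Algorithm 1 with $P_j=P^j$ gives*

$$
\Big\|x-\sum_{j=0}^kP^{-j}u_j\Big\|_2\le(1-\beta_k)^{q/2},\qquad
\max_j\|u_j\|_\infty\le\frac{4}{\beta_k\sqrt N},\qquad \beta_k=\frac1{2(k+1)^3K_k^2}.
$$

*In addition:*

*(a) For every $t\ge k+1$, the step $\tau$ can be chosen so that, with the same probability, any $k+1$ of the rotations $I,P,\dots,P^{t-1}$ have level bounded in terms of $k$ and $t$ alone.*

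*(b) The least level of $k$ Kronecker rotations lies between $\sqrt{n_{\min}}/k$ and $K_{k-1}\sqrt{n_{\min}}$, where $K_0=1$.*

Part (a) is an uncertainty principle for product bases. Every unit tensor has $\ell_1$ norm of order $\sqrt N$ in all but at most $k$ of the $t$ bases. By Proposition 1, the number $k$ cannot be reduced.

**Proof sketch.** We remove one mode at a time, at the cost of one power of $T$. Write $T=H_k+\theta T'$, where $T'$ acts on the other modes and $\theta$ is small. Suppose that $x,Tx,\dots,T^kx$ all have small $\ell_1$ norm. Then so does $(T-b)^kx$. Its component in the $b$-eigenspace of $H_k$ has size only $O(\theta^k)$. By (3), its fibers along mode $k$ therefore have small Euclidean norm on average. Varying $b$ gives the same conclusion for each $T^rx$.

This stronger property is preserved by $H_k$, so we can subtract $H_k$ from $T$. We conclude that $\theta^rT'^{\,r}x$ has small fibers, up to an error $O(\theta^k)$. For $r\le k-1$ the error remains small after division by $\theta^r$. This contradicts the statement for $k-1$ modes. Finally, Taylor's formula recovers $k+1$ powers of $T$ from $k+1$ powers of $P$. Full proofs are in Appendices A–C.

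## 5 Independent Random Factors

The rotations in Theorem 2 are strongly correlated, whereas the random rotations in [3, 7] have independently drawn factors. We now analyze independent Haar factors. The difficulty is that a Haar matrix $A$ controls a single form $\langle Y,AXB^\top\rangle$ only with failure probability $e^{-cn}$ in the worst case, while the number of sparse supports is exponential in $nm$.

In this section $c,C>0$ are absolute constants. Let $\Sigma_\delta$ be the set of $n\times m$ matrices with at most $\delta n$ nonzero entries in each column.

**Proposition 4.** *Let $m\le n$, $0<\varepsilon<1$ and $0<\delta\le c\varepsilon^5$. Fix any $B\in O(m)$, and let $A$ be Haar distributed on $O(n)$. With probability at least $1-e^{-c\varepsilon^2n}$,*

$$
|\langle Y,AXB^\top\rangle|\le\varepsilon\|X\|_2\|Y\|_2\qquad\text{for all }X,Y\in\Sigma_\delta. \tag{6}
$$

The matrix $B$ may mix the columns arbitrarily, but it must be fixed before $A$ is drawn. If $B=A$ and $\delta n\ge1$, then $X=Y=I$ violates (6).

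**Theorem 3.** *Suppose that $n_1\cdots n_{i-1}\le n_i$ for $2\le i\le k$. Let $P_0,\dots,P_k$ be Kronecker rotations whose factors are all independent and Haar distributed. With probability at least $1-\frac1{100}e^{-cn_1/k^4}$, their level is at most $(2k)^{Ck}$. The same holds with $P_0=I$.*

Every matrix shape satisfies the hypothesis, after transposing if necessary. Thus, with high probability, every $n\times m$ matrix has a decomposition

$$
W=U_0+A_1^\top U_1B_1+A_2^\top U_2B_2,\qquad \max_j\|U_j\|_\infty\le\frac{C\|W\|_2}{\sqrt{nm}}.
$$

By Proposition 2, Algorithm 1 converges to such a decomposition at an absolute geometric rate.

**Theorem 4.** *Let $m\le n$, fix $B\in O(m)$, and let $A$ be Haar distributed on $O(n)$. With probability at least $1-e^{-cn}$, every $W\in\mathbb R^{n\times m}$ can be written as*

$$
W=UD+A^\top VD'B,\qquad \|U\|_\infty,\|V\|_\infty\le1,\qquad \|D\|_2+\|D'\|_2\le\frac{C\|W\|_2}{\sqrt n},
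$$

*with $D$ and $D'$ diagonal. The per-column variant of Algorithm 1 converges to such a decomposition at an absolute geometric rate.*

The root mean square of the column scales is therefore $O(\|W\|_2/\sqrt{nm})$, as in Kashin's theorem.

**Proof sketch.** For Proposition 4, split $XB^\top$ according to its singular values. The part with small singular values concentrates well enough for a union bound. The low-rank part is no longer sparse, and we control it by a matrix version of Chevet's inequality. For Theorem 3, cover a set of small density by $k$ sets, each sparse along one mode. By Proposition 4, each mode accounts for little more than one unit of squared norm over all bases together. Concentration in $k+1$ bases would require almost $k+1$ units. Full proofs are in Appendices D and E.

## 6 Conclusion

Kashin's theorem holds for Kronecker rotations at the cost of exactly one additional term for each additional mode. For matrices, the two-term algorithm with global scales has no dimension-free guarantee. Either a third term or per-column scales restores one.

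**Limitations.** The results concern worst-case dynamic range and convergence, and we report no experiments. The hard input in Proposition 1 depends on the rotations, so it does not by itself explain the layers that failed in [3]. Our bound on $K_k$ is too large for practical use, since step $j$ of the induction raises the previous constant to the power $j$. The count $k+1$ concerns square orthogonal factors. With redundant rectangular frames, a single Kronecker product already suffices by [8].

**Future work.** We do not know whether $k+1$ rotations with independent Haar factors suffice for all shapes; a first open case is $n\times n\times n$. It also remains open whether $k+1$ rotations can achieve level $C^k$.

## A Proof of Proposition 2

In both variants, $\|\cdot\|_*$ is a norm, and direct computation gives

$$
\mathcal G(y)\perp y-\mathcal G(y),\qquad \|\mathcal G(y)\|_2=\|y\|_*\le\|y\|_2.
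$$

Consider one block with initial residual $\rho$, and let $a_1,\dots,a_{2t}$ be the Euclidean norms of its updates. The block decreases the squared norm of the residual by $\sum_sa_s^2$.

By hypothesis, some $j$ has $\|P_j\rho\|_*\ge\|\rho\|_2/(tK)$. Let $s$ be the first step of the block that uses $P_j$, and let $\rho'$ be the residual entering that step. Then

$$
\frac{\|\rho\|_2}{tK}\le\|P_j\rho'\|_*+\|\rho-\rho'\|_2\le a_s+(a_1+\dots+a_{s-1})\le\sqrt{2t}\Big(\sum_{l=1}^{2t}a_l^2\Big)^{1/2}.
$$

So each block removes at least a fraction $\beta$ of the squared norm.

No update is longer than the residual at the start of its block. Hence the updates to $u_j$ have total norm at most $2\sum_{q\ge0}(1-\beta)^{q/2}\le4/\beta$. In the basic variant, every update satisfies $\|\Delta\|_\infty=\|\Delta\|_2/\sqrt N$. $\square$

## B Proof of Lemma 1

We use two standard facts.

- **(F1)** [16, Chapter 5] If $n\ge3$ and $f:SO(n)\to\mathbb R$ is 1-Lipschitz in the Frobenius norm, then $\mathbb P(f-\mathbb Ef\ge s)\le e^{-cns^2}$ under Haar measure, with $c>0$ absolute.
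- **(F2)** [14, Chapter 4] The unit sphere of $\mathbb R^d$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^d$ points.

Let $n_0=n_0(k)$ be large. For $n\le n_0$, inequality (3) always holds with $L\ge\sqrt{n_0}$, because $\|z\|_2\le\|z\|_1$. Assume $n>n_0$, so that $\ell/n\ge\gamma:=1/(4k+4)$.

Write $\Pi_b=R\Pi_b^0R^\top$ with $\Pi_b^0$ deterministic. The matrix $\mathbb E\Pi_b$ commutes with $SO(n)$ and has trace $\ell$. Since $n\ge3$, it equals $(\ell/n)I$. For a fixed unit vector $y\in\mathbb C^n$, the function $f(R)=\|\Pi_b^0R^\top y\|_2=\|\Pi_by\|_2$ is 1-Lipschitz and takes values in $[0,1]$. Thus $\mathbb Ef\ge\mathbb Ef^2\ge\gamma$, and (F1) applied to $-f$ gives

$$\mathbb P\big(\|\Pi_by\|_2<\gamma/2\big)\le e^{-c\gamma^2n/4}.$$

By (F2), the complex unit vectors with at most $\delta n$ nonzero coordinates have a $\gamma/4$-net of size at most $(e/\delta)^{\delta n}(9/\gamma)^{2\delta n}$. Choose $\delta=\delta(k)$ so that this is at most $e^{c\gamma^2n/8}$. Outside an event of probability $(k+1)e^{-c\gamma^2n/8}$, we then have

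$$\|\Pi_by\|_2\ge\tfrac\gamma4\|y\|_2$$

for all $b$ and all $y$ with at most $\delta n$ nonzero coordinates. For large $n_0$, the failure probability is at most $\frac1{100k}e^{-c_kn}$ with $c_k=c\gamma^2/16$.

Given any $z$, let $y$ retain the coordinates of modulus greater than $\|z\|_1/(\delta n)$. There are at most $\delta n$ of them, and $\|z-y\|_2\le\|z\|_1/(\delta\sqrt n)$. Therefore

$$
\|z\|_2\le\frac4\gamma\|\Pi_by\|_2+\|z-y\|_2\le\frac4\gamma\|\Pi_bz\|_2+\Big(1+\frac4\gamma\Big)\frac{\|z\|_1}{\delta\sqrt n}.\qquad\square
$$

## C Proofs of Proposition 3 and Theorem 2

In this appendix, $|x|_1$ and $|x|_2$ denote the mean and the root mean square of the moduli of the entries of $x$. Thus $|x|_1\le|x|_2$, and (5) reads $|x|_2\le C_k\sum_r|T^rx|_1$.

### Proof of Proposition 3

Let $T_0=0$ on $\mathbb C$. We choose $\theta_j\in(0,1]$ inductively and define

$$T_j=H_j+\theta_jT_{j-1}\qquad\text{on }\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_j}.$$

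Whatever the choices, $\|T_j\|\le k(k+1)$. We prove that

$$
|x|_2\le C_j\sum_{r=0}^j|T_j^rx|_1, \tag{7}
$$

with $\theta_j$ and $C_j\ge1$ depending only on $k$ and $j$. The case $j=0$ holds with $C_0=1$.

Let $j\ge1$, and abbreviate $T=T_j$, $T'=T_{j-1}$ and $\theta=\theta_j$. The operator $T'$ acts on the first $j-1$ modes. It therefore commutes with $H_j$ and with the projections $\Pi_b$ of mode $j$. Below, $C$ denotes constants that depend only on $k$. In particular, they do not depend on $\theta$ or on the shape.

A *fiber* of a tensor $v$ is a vector in $\mathbb C^{n_j}$ obtained by fixing the first $j-1$ indices. Let $|v|_{1,2}$ be the average of $|z|_2$ over all fibers $z$ of $v$. This is a norm, and

$$
|v|_{1,2}\le|v|_2,\qquad |H_jv|_{1,2}\le(k+1)|v|_{1,2}. \tag{8}
$$

Dividing (3) by $\sqrt{n_j}$, averaging over the fibers and using the first inequality in (8), we obtain

$$
|v|_{1,2}\le L\big(|v|_1+|\Pi_bv|_2\big),\qquad b=1,\dots,k+1. \tag{9}
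$$

Fix $x$ with $|x|_2=1$, and put $\eta=\sum_{r=0}^j|T^rx|_1$.

*Step 1: from entries to fibers.* For $b=1,\dots,j+1$, let $v_b=(T-b)^jx$. The binomial formula gives $|v_b|_1\le C\eta$. Since $\Pi_b(T-b)=\theta T'\Pi_b$, we also have

$$\Pi_bv_b=\theta^jT'^{\,j}\Pi_bx,\qquad\text{so}\qquad|\Pi_bv_b|_2\le C\theta^j.$$

By (9), $|v_b|_{1,2}\le C(\eta+\theta^j)$.

The polynomials $(\lambda-b)^j$, for $b=1,\dots,j+1$, form a basis of the polynomials of degree at most $j$. Indeed, their coefficient matrix is a Vandermonde matrix up to nonzero column factors. Hence each $T^rx$ with $r\le j$ is a linear combination of the $v_b$, with coefficients depending only on $j$ and $r$. It follows that

$$
|T^rx|_{1,2}\le C(\eta+\theta^j),\qquad 0\le r\le j. \tag{10}
$$

*Step 2: removing mode $j$.* The operators $T$ and $H_j$ commute, so

$$\theta^rT'^{\,r}x=(T-H_j)^rx=\sum_{s=0}^r\binom rs(-H_j)^{r-s}T^sx.$$

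By (8) and (10), the right side has mixed norm at most $C(\eta+\theta^j)$. For $r\le j-1$, division by $\theta^r$ gives

$$
|T'^{\,r}x|_{1,2}\le C\big(\theta^{1-j}\eta+\theta\big). \tag{11}
$$

*Step 3: the induction hypothesis.* Write $x_a$ for the slice of $x$ whose last index is $a$. By (7) for $j-1$,

$$|x_a|_2\le C_{j-1}\sum_{r=0}^{j-1}\big|(T'^{\,r}x)_a\big|_1.$$

Take the root mean square over $a$. For any tensor $y$, Minkowski's inequality gives

$$\Big(\frac1{n_j}\sum_a|y_a|_1^2\Big)^{1/2}\le|y|_{1,2}.$$

Together with (11), this yields

$$
1\le C_{j-1}\sum_{r=0}^{j-1}|T'^{\,r}x|_{1,2}\le C_*C_{j-1}\big(\theta^{1-j}\eta+\theta\big),
$$

where $C_*\ge1$ depends only on $k$. Choose $\theta_j=1/(2C_*C_{j-1})$. The last inequality becomes $1\le\frac12\theta_j^{-j}\eta+\frac12$, so $\eta\ge\theta_j^{\,j}$. This proves (7) with $C_j=(2C_*C_{j-1})^j$.

Finally, $T_k=\sum_i\sigma_iH_i$ with $\sigma_i=\theta_{i+1}\cdots\theta_k$. $\square$

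### Proof of Theorem 2

By Lemma 1, inequality (3) holds in all $k$ modes with the stated probability. Assume that it does.

Fix $t\ge k+1$ and a set $\Omega\subset\{0,\dots,t-1\}$ of size $k+1$. Constants may now depend on $k$ and $t$. For $0<\tau\le1$ and $s\in\Omega$, Taylor's formula gives

$$
\Big\|P^s-\sum_{r=0}^k\frac{s^r}{r!}(\mathrm i\tau T)^r\Big\|\le C\tau^{k+1}.
$$

The matrix $(s^r/r!)_{s\in\Omega,\,0\le r\le k}$ is invertible, and there are finitely many choices of $\Omega$. Inverting it, and bounding the remainders by $|\cdot|_1\le|\cdot|_2$, we get

$$
\tau^r|T^rx|_1\le C\Big(\sum_{s\in\Omega}|P^sx|_1+\tau^{k+1}|x|_2\Big),\qquad0\le r\le k.
$$

Proposition 3 now yields

$$
|x|_2\le C'\Big(\tau^{-k}\sum_{s\in\Omega}|P^sx|_1+\tau|x|_2\Big),
$$

where $C'\ge1$ does not depend on $\tau$ or $\Omega$. Taking $\tau=1/(2C')$ gives (2) with $K=(2C')^{k+1}$. This proves (a). The case $t=k+1$, combined with Proposition 2, proves the main assertion.

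The lower bound in (b) is Proposition 1. For the upper bound, use the identity in a smallest mode and the $k$ rotations just constructed for the other $k-1$ modes. Fix the index of the smallest mode and decompose each resulting slice separately. A slice has $N/n_{\min}$ entries and norm at most $\|x\|_2$, so (1) holds with $K=K_{k-1}\sqrt{n_{\min}}$. For $k=1$ the bound is immediate. $\square$

## D Proof of Proposition 4

A Gaussian matrix here has independent $\mathcal N(0,1)$ entries. We use three more standard facts [14].

- **(F3)** (Sudakov–Fernique.) If centered Gaussian processes satisfy $\mathbb E(\xi_s-\xi_{s'})^2\le\mathbb E(\zeta_s-\zeta_{s'})^2$ for all $s,s'$, then $\mathbb E\sup\xi_s\le\mathbb E\sup\zeta_s$.
- **(F4)** (Gaussian concentration.) If $f_1,\dots,f_q$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_if_i\le\max_i\mathbb Ef_i+C\lambda\sqrt{\log q}$.
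- **(F5)** A Gaussian $p\times r$ matrix has expected operator norm at most $\sqrt p+\sqrt r$.

The next lemma is the matrix version of Chevet's inequality. For $\mathcal M\subset\mathbb R^{n\times r}$, put

$$w(\mathcal M)=\mathbb E\sup_{M\in\mathcal M}\|\Gamma^\top M\|_2,$$

where $\Gamma$ is a Gaussian $n\times r$ matrix.

**Lemma 2.** *Let $\mathcal M$ be a compact subset of the Frobenius unit ball of $\mathbb R^{n\times r}$, and let $G$ be a Gaussian $n\times n$ matrix. Then*

$$\mathbb E\sup_{M,M'\in\mathcal M}\langle M',GM\rangle\le C\big(w(\mathcal M)+\sqrt r\big).$$

*Proof.* We may enlarge $\mathcal M$ to be invariant under right multiplication by $O(r)$, since this does not change $w(\mathcal M)$. Multiplying $M$ and $M'$ on the right by the same orthogonal matrix preserves $\langle M',GM\rangle=\langle G,M'M^\top\rangle$. So it suffices to consider pairs for which $M^\top M+M'^\top M'$ is diagonal.

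Round these diagonal entries up to multiples of $1/r$. The result is $\Lambda^2$ for a nonnegative diagonal matrix $\Lambda$ with $\|\Lambda\|_2^2\le3$. At most $\binom{4r}{r}\le16^r$ matrices $\Lambda$ arise. For each of them, let $\mathcal P_\Lambda$ be the set of pairs with $M^\top M+M'^\top M'\preceq\Lambda^2$.

For $(M,M')$ and $(Z,Z')$ in $\mathcal P_\Lambda$,

$$
\begin{aligned}
\|M'M^\top-Z'Z^\top\|_2^2&\le2\|(M'-Z')M^\top\|_2^2+2\|Z'(M-Z)^\top\|_2^2\\
&\le2\|(M'-Z')\Lambda\|_2^2+2\|(M-Z)\Lambda\|_2^2.
\end{aligned}
$$

Let $\Gamma'$ be an independent copy of $\Gamma$. By (F3),

$$
\mathbb E\sup_{\mathcal P_\Lambda}\langle G,M'M^\top\rangle\le\sqrt2\,\mathbb E\sup_{\mathcal P_\Lambda}\big(\langle\Gamma,M\Lambda\rangle+\langle\Gamma',M'\Lambda\rangle\big)\le2\sqrt6\,w(\mathcal M).
$$

The last step uses $\langle\Gamma,M\Lambda\rangle=\operatorname{tr}(\Gamma^\top M\Lambda)\le\|\Gamma^\top M\|_2\|\Lambda\|_2$.

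Each supremum over $\mathcal P_\Lambda$ is a 1-Lipschitz function of $G$. By (F4), taking the maximum over $\Lambda$ adds at most $C\sqrt r$. $\square$

We now prove Proposition 4. If $\delta n<1$, then $\Sigma_\delta=\{0\}$ and (6) always holds. Assume $\delta n\ge1$. Put $h=\delta\log(e/\delta)\le1$, and define the seminorm

$$\Phi(A)=\sup\big\{\langle Y,AXB^\top\rangle:\ X,Y\in\Sigma_\delta,\ \|X\|_2,\|Y\|_2\le1\big\}.$$

We first bound $\mathbb E\Phi(G)$ for a Gaussian $G$.

*Discretization.* The set $\Sigma_\delta$ is a union of at most $e^{hnm}$ coordinate subspaces, each of dimension at most $\delta nm$. Let $\mathcal N$ be a union of $1/4$-nets of their unit spheres. By (F2), we may take $\log|\mathcal N|\le4hnm$. Approximating both arguments within their own subspaces gives

$$\Phi(G)\le2\max_{X,Y\in\mathcal N}\langle Y,GXB^\top\rangle.$$

Let $r=\min(m,\lceil\sqrt h\,n\rceil)$. For $X\in\mathcal N$, let the columns of $V\in\mathbb R^{m\times r}$ be $r$ leading orthonormal right singular vectors of $XB^\top$. Then

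$$
\langle Y,GXB^\top\rangle=\langle YV,GXB^\top V\rangle+\big\langle G,\,Y(I-VV^\top)BX^\top\big\rangle. \tag{12}
$$

*The low-rank term.* Both $YV$ and $XB^\top V$ belong to

$$\mathcal M=\{ZQ:\ Z\in\Sigma_\delta,\ \|Z\|_2\le1,\ Q\in\mathbb R^{m\times r},\ \|Q\|\le1\}.$$

Let $\Gamma_I$ be the submatrix of $\Gamma$ with rows in $I$. Estimating each column of $Z$ separately gives

$$\|\Gamma^\top ZQ\|_2\le\|\Gamma^\top Z\|_2\le\max_{|I|\le\delta n}\|\Gamma_I\|.$$

By (F4) and (F5), $w(\mathcal M)\le C(\sqrt r+\sqrt{hn})$. By Lemma 2, the expected maximum of the first term in (12) is at most $Ch^{1/4}\sqrt n$.

*The remaining term.* The second term in (12) vanishes if $r=m$. Otherwise $r\ge\sqrt h\,n$. Since $V$ does not depend on $G$, this term is a centered Gaussian variable. Its standard deviation is at most $\|XB^\top(I-VV^\top)\|\le r^{-1/2}$. By (F4) and $m\le n$, its expected maximum is at most $C\sqrt{hnm/r}\le Ch^{1/4}\sqrt n$.

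Altogether, $\mathbb E\Phi(G)\le Ch^{1/4}\sqrt n$.

*From Gaussian to Haar matrices.* In the polar decomposition $G=A|G|$, the factor $A$ is Haar distributed and independent of $|G|=(G^\top G)^{1/2}$. By rotation invariance, $\mathbb E|G|=\mu I$ for some $\mu$. We have $\mathbb E\operatorname{tr}|G|^2=n^2$ and $\mathbb E\operatorname{tr}|G|^4\le3n^3$, so Hölder's inequality gives $\mu\ge\sqrt{n/3}$. Jensen's inequality, applied conditionally on $A$, gives $\mu\,\mathbb E\Phi(A)\le\mathbb E\Phi(G)$. Hence

$$\mathbb E\Phi(A)\le Ch^{1/4}\le C'\delta^{1/5}\le\varepsilon/2,$$

provided the constant $c$ in the hypothesis is small enough.

The function $\Phi$ is 1-Lipschitz. It is unchanged when a row of $A$ changes sign, so it has the same law under the Haar measures of $O(n)$ and $SO(n)$. Since $n\ge1/\delta\ge3$, (F1) completes the proof. $\square$

## E Proofs of Theorems 3 and 4

### Proof of Theorem 3

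Write $P_j=\bigotimes_iQ_{j,i}$. Put $\varepsilon=1/(4k^2)$ and $\delta=c'\varepsilon^5$, where $c'$ is a small absolute constant.

*The good event.* For each mode $i$ and each pair $j<j'$, set

$$A=Q_{j,i}Q_{j',i}^\top,\qquad B=\bigotimes_{l<i}Q_{j,l}Q_{j',l}^\top,$$

with $B=1$ if $i=1$. The matrix $A$ is Haar distributed and independent of $B$, also when $P_0=I$. The size of $B$ is $n_1\cdots n_{i-1}\le n_i$. So Proposition 4 applies conditionally on $B$.

There are at most $k^3$ such instances of (6). Each fails with probability at most $e^{-c\varepsilon^2n_i}$, and it can fail only if $n_i\ge1/\delta$. For small $c'$, the latter condition implies $k^3e^{-c\varepsilon^2n_i/2}\le1/100$. Hence all instances hold with probability at least $1-\frac1{100}e^{-c\varepsilon^2n_1/2}$. Assume that they do.

*Covering a small set.* Let $S\subset[n_1]\times\dots\times[n_k]$ have density at most $\delta^k$, and put $S^{(k)}=S$. Given $S^{(i)}\subset[n_1]\times\dots\times[n_i]$, let $S^{(i-1)}$ consist of the prefixes of length $i-1$ with more than $\delta n_i$ extensions in $S^{(i)}$. Let $F^{(i)}$ consist of the points of $S^{(i)}$ whose prefix is not in $S^{(i-1)}$.

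By counting, $S^{(i)}$ has density at most $\delta^i$. In particular $|S^{(1)}|\le\delta n_1$, so $S^{(0)}$ is empty. Thus every point of $S$ has, for some $i$, its prefix of length $i$ in $F^{(i)}$. By construction, $F^{(i)}$ has at most $\delta n_i$ points on each line along mode $i$.

*Counting squared norm.* Suppose that a unit tensor $x$ satisfies $\sum_j\|P_jx\|_1\le\varepsilon\delta^k\sqrt N$. Let $S_j$ be the set of positions where $P_jx$ exceeds $\varepsilon/\sqrt N$ in modulus. Then $S_j$ has density at most $\delta^k$, and it carries at least $1-\varepsilon^2$ of the squared norm of $P_jx$.

Construct the sets $F_j^{(i)}$ from $S_j$. Let $E_{j,i}$ be the orthogonal projection that applies $P_j$, keeps the entries whose prefix of length $i$ lies in $F_j^{(i)}$, and applies $P_j^\top$. The covering property gives

$$\sum_{i=1}^k\|E_{j,i}x\|_2^2\ge1-\varepsilon^2\qquad\text{for each }j. \tag{13}$$

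For $j\ne j'$, inequality (6) gives $\|E_{j,i}E_{j',i}\|\le\varepsilon$. Here the lines along mode $i$ are the columns, and the later modes contribute only an orthogonal tensor factor.

The norm of $\sum_jE_{j,i}$ equals the norm of the block matrix $(E_{j,i}E_{j',i})_{j,j'}$, so it is at most $1+k\varepsilon$. Summing (13) over $j=0,\dots,k$ therefore yields

$$(k+1)(1-\varepsilon^2)\le k(1+k\varepsilon)=k+\tfrac14.$$

The left side is at least $k+\frac78$, a contradiction. Thus (2) holds with $K=\varepsilon^{-1}\delta^{-k}\le(2k)^{Ck}$. $\square$

### Proof of Theorem 4

Apply Proposition 4 with $\varepsilon=1/2$ and an absolute constant $\delta$. Let $\|X\|_2=1$ and $Y=AXB^\top$, and let $\|\cdot\|_*$ be the per-column norm.

In each column $z$ of $X$, keep the entries of modulus greater than $\|z\|_1/(\delta n)$. This gives $X'\in\Sigma_\delta$ with $\|X'\|_2\le1$ and $\|X-X'\|_2\le\|X\|_*/\delta$. Define $Y'$ from $Y$ in the same way. By (6),

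$$
1=\langle Y,AXB^\top\rangle\le\langle Y',AX'B^\top\rangle+\|X-X'\|_2+\|Y-Y'\|_2\le\frac12+\frac{\|X\|_*+\|Y\|_*}{\delta}.
$$

Hence Proposition 2 applies to the identity and the map $X\mapsto AXB^\top$, with $t=2$ and $K=2/\delta$. The algorithm converges geometrically to a decomposition $W=u_0+A^\top u_1B$.

Each update $\Delta$ is a sign matrix multiplied on the right by a nonnegative diagonal matrix of Frobenius norm $\|\Delta\|_2/\sqrt n$. Let $D$ and $D'$ be the sums of these diagonal matrices over the updates to $u_0$ and $u_1$, respectively. Then $u_0=UD$ and $u_1=VD'$ with $\|U\|_\infty,\|V\|_\infty\le1$. By Proposition 2, both $\|D\|_2$ and $\|D'\|_2$ are at most $4\|W\|_2/(\beta\sqrt n)$. $\square$
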